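# A Short Convergence Proof of λ-Policy Iteration for Discrete-Time Linear Quadratic Regulation

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article gives a short, self-contained proof of the convergence theorem of Yang, Kiumarsi, Modares, and Xu for λ-policy iteration (λ-PI) in discrete-time linear quadratic regulation (LQR). The system is stabilizable, the state weight is positive semidefinite, and the input weight is positive definite. The initial matrix satisfies the Riccati inequality and is positive definite or, more generally, positive semidefinite and detectable. Under these assumptions, each inner loop decreases to its unique fixed point, every gain is stabilizing, and the outer loop decreases to the largest positive semidefinite solution of the algebraic Riccati equation (ARE). The proof consists of one eigenvector argument and one chain of matrix inequalities. It needs no contraction estimate, no operator series, and no prior result on the ARE or on value iteration.**

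***Index Terms*— Algebraic Riccati equation (ARE), detectability, λ-policy iteration, monotone convergence, optimal control.**

## I. Introduction

Dynamic programming offers two basic methods for infinite-horizon optimal control. Value iteration (VI) applies the Bellman operator once after each policy update, whereas policy iteration (PI) evaluates each policy exactly. The λ-PI method of Bertsekas and Ioffe [2], [3] interpolates between them. Yang *et al.* [1] carried it over to the discrete-time LQR problem. Their main result, [1, Theorem 2], states that the inner and outer loops both converge monotonically from an initial matrix satisfying a Riccati inequality. Their model-free algorithms rest on this theorem. Modified versions of λ-PI and of general PI with relaxed initial conditions are studied in [12] and [13].

Two routes to the theorem are available. The proof in [1] uses a stability lemma, an expansion of an operator series, a contraction theorem, and two inductions. Its contraction estimate bounds a norm by a spectral radius and can fail (Example 3). The second route is the one used in abstract dynamic programming [4], [5, Theorem 4.1], and in [6, Proposition 2.3] for optimistic PI. It traps the iterates between the optimal value and the VI iterates. The results in [5] and [6] require every policy operator to be contractive or globally stable, which excludes destabilizing gains. To follow this route for LQR, one must import a convergence theorem for the Riccati difference equation, such as those in [11], and separately prove that the inner fixed point is unique. The imported convergence is itself the case $\lambda=0$ of the conclusion sought.

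This article proves the theorem directly. Its contributions are as follows.

1) All four assertions of [1, Theorem 2] are derived from elementary linear algebra under the assumptions of [1]. The simplification comes from carrying *detectability of the current iterate* through the induction. This property makes the next gain stabilizing, and a stabilizing gain passes it on to the next iterate.
2) The same proof identifies the limit when the state weight is not detectable and shows that every gain is stabilizing. It also covers the endpoints $\lambda=0$ and $\lambda=1$.

The individual tools are classical. Propagating a Bellman inequality by monotonicity is the standard device of optimistic PI [2], [4]. It also underlies [1], and it appears in [7] for an actor–critic iteration with positive definite state weight. The passage from one stabilizing gain to the next, and the comparison with an arbitrary ARE solution, follow the analysis of Newton's method in [8] and [9]. Reading a Riccati inequality as an ARE with an enlarged state weight is the idea of [10], and eigenvector tests for closed-loop stability are standard in [9]–[11]. What is offered here is the short argument assembled from them.

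Section II sets up the operators and proves two lemmas. Section III proves the theorem and draws its consequences. Section IV examines the hypotheses through examples, and Section V concludes.

*Notations:* The symbols $\succeq$ and $\succ$ denote the semidefinite and definite orders, $v^{\mathrm H}$ the conjugate transpose, and $\rho(\cdot)$ the spectral radius. A matrix $F$ is Schur if $\rho(F)<1$. Three elementary facts are used without comment. The powers of a Schur matrix tend to zero. A nonincreasing sequence of positive semidefinite matrices converges. If $X\succeq0$ and $v^{\mathrm H}Xv=0$, then $Xv=0$.

## II. Problem Formulation

Consider the system and cost

$$
x_{k+1}=Ax_k+Bu_k,\qquad J=\sum_{k=0}^{\infty}\big(x_k^{\mathrm T}Qx_k+u_k^{\mathrm T}Ru_k\big) \tag{1}
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $Q\succeq0$, and $R\succ0$. For a gain $L$, write $A_L=A+BL$, and call $L$ stabilizing if $A_L$ is Schur.

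*Assumption 1:* A stabilizing gain exists. □

This assumption is in force throughout.

### A. Riccati Operator and Bellman Operator

*Definition 1 (Matrix Operators):* For $P\succeq0$, the greedy gain and the Riccati operator are

$$
\mathcal K(P)=-(R+B^{\mathrm T}PB)^{-1}B^{\mathrm T}PA,\qquad
\mathcal R(P)=Q+A^{\mathrm T}PA+A^{\mathrm T}PB\,\mathcal K(P). \tag{2}
$$

The Bellman operator of a gain $L$ is

$$
\mathcal B_L(M)=Q+L^{\mathrm T}RL+A_L^{\mathrm T}MA_L. \tag{3}
$$

A *solution of the ARE* means a matrix $S\succeq0$ with $\mathcal R(S)=S$. □

The maps $\mathcal K$ and $\mathcal R$ are continuous on the semidefinite cone. The map $\mathcal B_L$ is affine and preserves both the order and the cone.

*Lemma 1 (Completion of Squares):* Let $P\succeq0$ and $K=\mathcal K(P)$. For every gain $L$,

$$
\mathcal R(P)=Q+L^{\mathrm T}RK+A_L^{\mathrm T}PA_K, \tag{4}
$$

$$
\mathcal R(P)=\mathcal B_K(P)\preceq\mathcal B_L(P). \tag{5}
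$$

*Proof:* By (2), $RK+B^{\mathrm T}PA_K=0$. The right-hand side of (4) is therefore independent of $L$, and at $L=0$ it is the definition of $\mathcal R(P)$. Taking $L=K$ gives the equality in (5). Subtracting (4) from $\mathcal B_L(P)$ gives

$$
(RL+B^{\mathrm T}PA_L)^{\mathrm T}(L-K)=(L-K)^{\mathrm T}(R+B^{\mathrm T}PB)(L-K)\succeq0. \qquad ■
$$

By (5), the Hamiltonian condition [1, eq. (12)] is exactly the Riccati inequality

$$
\mathcal R(P)\preceq P. \tag{6}
$$

### B. Riccati Inequality and Closed-Loop Stability

*Definition 2 (Detectable Matrix):* A matrix $P\succeq0$ is *detectable* if $Pv\ne0$ for every complex eigenvector $v$ of $A$ whose eigenvalue has modulus at least one. The set of detectable matrices satisfying (6) is denoted by $\mathcal D$. □

Every $P\succ0$ satisfying (6) lies in $\mathcal D$. If $Q$ is detectable, then so does every $P\succeq0$ satisfying (6), because $P\succeq\mathcal R(P)\succeq Q$.

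*Lemma 2 (Detectability and Stability):*

1) If $P\in\mathcal D$, then $K=\mathcal K(P)$ is stabilizing.
2) If $M\succeq0$ and $\mathcal B_L(M)\preceq M$ for a stabilizing gain $L$, then $M\in\mathcal D$.

*Proof:* 1) Put $E=P-\mathcal R(P)\succeq0$, and suppose that $A_Kv=\mu v$ with $v\neq0$ and $|\mu|\ge1$. Since $P=E+\mathcal B_K(P)$,

$$
(1-|\mu|^2)\,v^{\mathrm H}Pv=v^{\mathrm H}Ev+v^{\mathrm H}Qv+(Kv)^{\mathrm H}R(Kv). \tag{7}
$$

The left-hand side is nonpositive and each term on the right is nonnegative, so all of them vanish. Thus $Ev=Qv=0$ and $Kv=0$, and hence $Av=\mu v$. Detectability gives $Pv\ne0$, so (7) forces $|\mu|=1$. Now apply (4) to $v$, with $L$ stabilizing:

$$
Pv=\mathcal R(P)v=\mu A_L^{\mathrm T}Pv.
$$

The Schur matrix $A_L^{\mathrm T}$ then has an eigenvalue of modulus one, a contradiction.

2) By (5), $\mathcal R(M)\preceq\mathcal B_L(M)\preceq M$. Suppose that $Av=\mu v$ and $Mv=0$ with $v\ne0$. Since $M\succeq\mathcal B_L(M)\succeq L^{\mathrm T}RL$, it follows that $Lv=0$. Hence $A_Lv=\mu v$, and so $|\mu|<1$. ■

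## III. λ-PI Algorithm: Theoretical Discussion

### A. Convergence of the Fixed-Point Iteration

*Definition 3 (Composite Bellman Operator [1], [3]):* For $\lambda\in[0,1]$, $P\succeq0$, and $K=\mathcal K(P)$, let

$$
\Lambda_P(M)=(1-\lambda)\mathcal B_K(P)+\lambda\mathcal B_K(M). \qquad □
$$

---

**Algorithm 1** λ-PI in Fixed-Point Form

Given $P_0$, repeat for $i=0,1,\dots$

1: (Policy Update) Set $K_{i+1}=\mathcal K(P_i)$.

2: (Value Update) Set $P_{i+1}=\lim_{j\to\infty}P_i^j$, where

$$
P_i^0=P_i,\qquad P_i^{j+1}=\Lambda_{P_i}(P_i^j). \tag{8}
$$

---

*Theorem 1 (Convergence of λ-PI):* Let $\lambda\in[0,1]$. Let $P_0\succ0$ satisfy (6) or, more generally, let $P_0\in\mathcal D$. Then the following statements hold, the first three for every $i\ge0$.

1) The sequence $\{P_i^j\}_{j\geq0}$ is nonincreasing.
2) It converges, and its limit $P_{i+1}$ is the only fixed point of $\Lambda_{P_i}$.
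3) The gain $K_{i+1}$ is stabilizing, $P_{i+1}\in\mathcal D$, and
$$
P_{i+1}\preceq\mathcal R(P_i)\preceq P_i. \tag{9}
$$
4) The sequence $\{P_i\}$ converges to a solution $P^*$ of the ARE, and $P^*\succeq S$ for every solution $S$.

*Proof:* We prove 1)–3) by induction on $i$. Let $P=P_i\in\mathcal D$, $K=K_{i+1}$, and $\Lambda=\Lambda_P$. By Lemma 2, $A_K$ is Schur.

1) We have $P_i^1=\mathcal B_K(P)=\mathcal R(P)\preceq P_i^0$. Since $\Lambda$ preserves the order and the cone, $P_i^0\succeq P_i^1\succeq P_i^2\succeq\cdots\succeq0$.

2) The sequence therefore converges to a fixed point $M=P_{i+1}\succeq0$ of $\Lambda$. The difference $X$ of two fixed points satisfies $X=\lambda A_K^{\mathrm T}XA_K$. Hence $X=\lambda^t(A_K^t)^{\mathrm T}XA_K^t\to0$ as $t\to\infty$, so $X=0$.

3) Since $M\preceq P$, we have $\mathcal B_K(M)\preceq\mathcal B_K(P)$. The matrix $M=\Lambda(M)$ is a convex combination of these two, so

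$$
\mathcal B_K(M)\preceq M\preceq\mathcal B_K(P)=\mathcal R(P)\preceq P. \tag{10}
$$

This contains (9). By Lemma 2, its first inequality gives $M\in\mathcal D$, which completes the induction.

4) By (9), $P_i$ decreases to some $P^*\succeq0$, and passing to the limit in (9) gives $\mathcal R(P^*)=P^*$. Let $S$ be any solution and let $K=K_{i+1}$. By (5), $S\preceq\mathcal B_K(S)$, while $P_i\succeq\mathcal B_K(P_i)$. Subtracting and iterating,

$$
P_i-S\succeq A_K^{\mathrm T}(P_i-S)A_K\succeq\cdots\succeq(A_K^t)^{\mathrm T}(P_i-S)A_K^t\to0. \tag{11}
$$

Thus $P_i\succeq S$ for every $i$, and so $P^*\succeq S$. ■

In [1], the limit is called "the solution" of the ARE. The next corollary shows that $P^*$ is that solution under each of the usual meanings.

*Corollary 1 (Identification of the Limit):* Let $S$ be a solution of the ARE. Suppose that $S\succ0$, or that $\mathcal K(S)$ is stabilizing, or that $Q$ is detectable. Then $S=P^*$, and $\mathcal K(P^*)$ is stabilizing.

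*Proof:* In each case $S\in\mathcal D$, by the observation after Definition 2 or by Lemma 2. Started at $P_0=S$, Algorithm 1 stays at $S$. By Theorem 1, $S$ is the largest solution and its gain is stabilizing. ■

*Remark 1:* The operator $\Lambda_P$ is defined in [1, Definition 4] for $P\succ0$ and $\lambda\in(0,1)$, and (9) is the matrix form of [1, eq. (49)]. Theorem 1 thus contains all four assertions of [1, Theorem 2].

The value update is also written in [1] as the series

$$
W=(1-\lambda)\sum_{t\ge1}\lambda^{t-1}\mathcal B_K^t(P),\qquad P=P_i,\quad K=K_{i+1}.
$$

This is the same update, by the argument of [3, Proposition 2.1]. The series converges because $0\preceq\mathcal B_K^t(P)\preceq P$. Since $\mathcal B_K$ is affine and the weights sum to one, $\lambda\mathcal B_K(W)=W-(1-\lambda)\mathcal B_K(P)$. Hence $W$ is a fixed point of $\Lambda_P$, and $W=P_{i+1}$. □

*Remark 2:* Lemmas 1 and 2 and the four steps above are the entire proof. Compared with the two routes in Section I, the savings are as follows.

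1) The chain (10) replaces the matrix expansions in [1, eqs. (52)–(55)]. It also replaces the commutation of $\mathcal B_K$ with the series, which is used in [5].
2) The inner loop converges by monotonicity, so no norm or contraction theorem is needed.
3) The iterates are never compared with those of VI. Neither the convergence of VI nor the solvability of the ARE is assumed, and both follow from the proof for starts in $\mathcal D$.
4) Lemma 2 treats singular residuals $P-\mathcal R(P)$, singular iterates, and undetectable $Q$ together. Positive definiteness could not serve as the invariant: for $A=Q=0$ and $B=R=P_0=1$, one has $P_1=0$.

The full texts of [12] and [13] were not available for this work, and the comparison does not extend to their proofs. □

### B. Performance and Parameter Analysis

The iteration argument in (11) also gives an error bound and the comparisons in [1, Theorems 3 and 4].

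*Corollary 2 (Error Bound and Parameter Comparison):* Let $P_0\in\mathcal D$ and $K^*=\mathcal K(P^*)$.

1) The gains satisfy $K_i\to K^*$, and
$$
0\preceq P_i-P^*\preceq(A_{K^*}^i)^{\mathrm T}(P_0-P^*)A_{K^*}^i.
$$
In particular, convergence is geometric if $K^*$ is stabilizing.
2) Let $M_1$ and $M_2$ be the value updates of the same $P\in\mathcal D$ with parameters $1\ge\lambda_1\ge\lambda_2\ge0$. Then $M_1\preceq M_2$. In particular, the λ-PI update lies between the PI update ($\lambda=1$) and the VI update ($\lambda=0$).

*Proof:* 1) The gains converge by continuity of $\mathcal K$. By (9) and (5), $P_{i+1}\preceq\mathcal B_{K^*}(P_i)$. Subtract $P^*=\mathcal B_{K^*}(P^*)$ and iterate.

2) With $K=\mathcal K(P)$, the fixed-point equations read $M_r=\mathcal R(P)-\lambda_rA_K^{\mathrm T}(P-M_r)A_K$ for $r=1,2$. Hence $X=M_2-M_1$ satisfies

$$
X=\lambda_1A_K^{\mathrm T}XA_K+(\lambda_1-\lambda_2)A_K^{\mathrm T}(P-M_2)A_K\succeq\lambda_1A_K^{\mathrm T}XA_K.
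$$

Iterating as in (11) gives $X\succeq0$. ■

## IV. Example Study

*Example 1 (No Stabilizing Solution):* Let $A=B=R=1$ and $Q=0$, so that $\mathcal R(P)=P/(1+P)$. Every $P_0>0$ lies in $\mathcal D$, and every $K_i$ is stabilizing. The only solution of the ARE is $P^*=0$, and its gain is not stabilizing. Under Assumption 1 alone, the limit therefore need not be positive definite or stabilizing. □

*Example 2 (Undetectable Start):* Let $A=2$, $B=R=1$, $Q=0$, and $\lambda=1/4$. Then $\mathcal R(P)=4P/(1+P)$, and the solutions of the ARE are $0$ and $3$. The matrix $P_0=0$ satisfies (6) but is not detectable. Here $\Lambda_0(M)=M$ for every $M$, and the algorithm stays at $0$. Thus (6) alone gives neither uniqueness of the fixed point nor maximality of the limit. □

*Remark 3:* For completeness, consider any $P_0\succeq0$ satisfying (6), detectable or not. The order arguments in Theorem 1 still give 1), convergence of (8) to a fixed point, (9), and convergence of $P_i$ to some solution of the ARE. If $\lambda<1$ and the ARE has only one solution $P^*$, as is presumed in [1], then the fixed points are also unique.

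To see this, let $K=\mathcal K(P_i)$, and suppose that $A_Kv=\mu v$ with $v\neq0$ and $|\mu|>1$. Then (7) gives $P_iv=0$ and $Kv=0$, so $Av=\mu v$. Since $0\preceq P^*\preceq P_i$, we get $P^*v=0$, and then $K^*v=0$ by (2). Hence $\rho(A_{K^*})>1$.

On the other hand, $\mathcal D$ is nonempty: by Lemma 2, it contains $\sum_{t\ge0}(A_L^t)^{\mathrm T}(Q+L^{\mathrm T}RL)A_L^t$ for any stabilizing $L$. Theorem 1 then exhibits $A_{K^*}$ as a limit of Schur matrices, a contradiction. So $\sqrt\lambda A_K$ is Schur, which is all that the uniqueness argument requires. □

*Example 3 (Failure of the Norm Contraction):* Let

$$
A=\begin{bmatrix}0&2\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=I,\quad R=1,\quad P=\begin{bmatrix}1&0\\0&5\end{bmatrix},\quad\lambda=\tfrac12.
$$

Then $\mathcal K(P)=0$ and $\mathcal R(P)=P$, but $\Lambda_P(P+I)-\Lambda_P(P)=\operatorname{diag}(0,2)$. Hence $\Lambda_P$ is not a contraction in the spectral norm, contrary to [1, eq. (43)]. Theorem 1 shows that the convergence theorem does not depend on that estimate. □

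## V. Conclusion

For a stabilizable system and a detectable initial matrix satisfying the Riccati inequality, the convergence of λ-PI reduces to two observations. The greedy gain of such a matrix is stabilizing, and the chain (10) shows that the next iterate is a matrix of the same kind. Monotone convergence then produces the largest solution of the ARE. This proves the main theorem of [1] without contraction estimates or prior Riccati theory.

## References

[1] Y. Yang, B. Kiumarsi, H. Modares, and C. Xu, "Model-free λ-policy iteration for discrete-time linear quadratic regulation," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 34, no. 2, 2023.

[2] D. P. Bertsekas and S. Ioffe, "Temporal differences-based policy iteration and applications in neuro-dynamic programming," MIT, Rep. LIDS-P-2349, 1996.

[3] D. P. Bertsekas, "Lambda-policy iteration: A review and a new implementation," in *Reinforcement Learning and Approximate Dynamic Programming for Feedback Control*. Wiley, 2013; arXiv:1507.01029.

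[4] D. P. Bertsekas, *Abstract Dynamic Programming*, 2nd ed. Athena Scientific, 2018, Secs. 2.5 and 4.3.3.

[5] Y. Li, K. H. Johansson, and J. Mårtensson, "Lambda-policy iteration with randomization for contractive models with infinite policies: Well-posedness and convergence," arXiv:1912.08504.

[6] C. Peng, J. Stachurski, and J. Yang, "Dynamic programming without contractivity," arXiv:2606.12777.

[7] H. Na and D. Lee, "Geometric convergence of a single-loop actor-critic iteration for discrete-time LQR," arXiv:2612.43293.

[8] G. A. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Autom. Control*, vol. 16, no. 4, pp. 382–384, 1971.

[9] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Clarendon Press, 1995.

[10] R. R. Bitmead, M. R. Gevers, I. R. Petersen, and R. J. Kaye, "Monotonicity and stabilizability properties of solutions of the Riccati difference equation: Propositions, lemmas, theorems, fallacious conjectures and counterexamples," *Syst. Control Lett.*, vol. 5, pp. 309–315, 1985.

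[11] C. E. de Souza, M. R. Gevers, and G. C. Goodwin, "Riccati equations in optimal filtering of nonstabilizable systems having singular state transition matrices," *IEEE Trans. Autom. Control*, vol. 31, no. 9, pp. 831–838, 1986.

[12] H. Jiang, B. Zhou, and G.-R. Duan, "Modified λ-policy iteration based adaptive dynamic programming for unknown discrete-time linear systems," *IEEE Trans. Neural Netw. Learn. Syst.*, 2024.

[13] H. Jiang, B. Zhou, and G.-R. Duan, "Modified general policy iteration based adaptive dynamic programming for unknown discrete-time linear systems," *Int. J. Robust Nonlinear Control*, vol. 32, no. 12, pp. 7149–7173, 2022.
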